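# Nash equilibrium seeking under partial decision information: Arbitrary stepsizes, arbitrary networks and the angle π/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which games the fully distributed preconditioned proximal-point algorithm converges for every stepsize and on every network. For games with bilinear coupling and arbitrary convex local costs and constraints, we prove that it suffices that the numerical range of the coupling matrix lies in a sector of half-angle π/4. No larger angle suffices. The critical angle drops to zero, which corresponds to potential games, if the network is directed or the coupling is nonlinear.

## I. Introduction

In Nash equilibrium (NE) seeking under partial decision information, each agent optimizes against estimates of its competitors' strategies, and updates them by communicating with its neighbors. A prominent method for this setting is the preconditioned proximal-point (PPP) algorithm of Bianchi, Belgioioso and Grammatico [2], [3]. Bianchi and Grammatico [1] compared ten assumptions on the game, and proved that the algorithm converges when a certain augmented operator is restricted monotone.

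The classical proximal-point method converges for every stepsize. The known theory of the PPP algorithm loses this property, because the augmented operator itself depends on the stepsize. For a $\mu$-strongly monotone, $\ell$-Lipschitz game, the bound in [2] is of order $\mu/\ell^2$ times the spectral gap of the network. Recent gradient methods with improved rates also need tuned steps [4]. Yet, in the experiments of [2], the algorithm still converges with a stepsize one hundred times the bound.

We know of three ways to remove the dependence on the network. The first is to assume that the extended game mapping is monotone [5], which essentially forces the agents to be decoupled [1, Prop. 2]. The second is to modify the dynamics with adaptive consensus gains [6]. The third, and the closest to this paper, is diagonal dominance, which gives network-independent steps for gradient play [7]. It requires weak coupling, and fails already in large Cournot games.

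Here we ask when the PPP algorithm needs no tuning at all. The answer depends on the asymmetry of the coupling, measured by an angle, and not on its strength. Our contributions are the following:

- For bilinear coupling of angle at most $\pi/4$, we prove convergence for all uncoordinated stepsizes, on all connected undirected networks. The local costs can be nonsmooth and constrained. The class includes games that violate the condition of [1] for every stepsize (§IV).
- We show that $\pi/4$ is the exact threshold. We also show that the threshold is $0$ for directed networks and for nonlinear coupling. In the latter case, attracting periodic orbits occur on every network and for every stepsize (§V).

All proofs are deferred to the Appendix.

## II. Preliminaries

*1) Notation.* We write $\mathrm i$ for the imaginary unit, $\zeta^*$ for the conjugate transpose, $\mathbf 1$ for a vector of ones, and $\|x\|_H^2=x^\top Hx$. The convex subdifferential is $\partial$, and $\operatorname{zer}(T)=\{x\mid 0\in T(x)\}$. A sequence converges linearly if its error is bounded by a decaying geometric sequence.

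*2) Sectorial matrices.* For $\theta\in[0,\pi/2)$, let $\Sigma_\theta=\{re^{\mathrm i\varphi}\mid r\ge0,\ |\varphi|\le\theta\}$.

**Definition 1.** A matrix $A\in\mathbb R^{n\times n}$ is *$\theta$-sectorial* if $\zeta^*A\zeta\in\Sigma_\theta$ for all $\zeta\in\mathbb C^n$.

Sectorial matrices are monotone, and the $0$-sectorial ones are the symmetric positive semidefinite matrices. Separating real and imaginary parts shows that $A$ is $\frac\pi4$-sectorial if and only if
$$
\begin{bmatrix}A+A^\top& A-A^\top\\ A^\top-A& A+A^\top\end{bmatrix}\succeq0 .
$$
For instance, $\|A-A^\top\|\le\lambda_{\min}(A+A^\top)$ suffices, however large $\|A\|$ is. By a theorem of Asplund [8], $A$ is $\frac\pi m$-sectorial if and only if it is $m$-cyclically monotone. Our threshold is therefore 4-cyclic monotonicity.

## III. Mathematical setup

### A. The game

Each agent $i\in\mathcal I=\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in\mathbb R^{n_i}$ to minimize
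$$
f_i(x)=g_i(x_i)+\tfrac12x_i^\top A_{ii}x_i+\sum_{j\ne i}x_i^\top A_{ij}x_j+h(x),\tag{1}
$$
where $x=\operatorname{col}((x_i)_{i\in\mathcal I})\in\mathbb R^n$. We call $A=[A_{ij}]$ the coupling matrix, and set $g(x)=\sum_ig_i(x_i)$. Local constraints and linear terms are included in $g_i$. The coupling is *bilinear* if the common cost $h$ is zero.

**Assumption 1 (Game).** Each $g_i:\mathbb R^{n_i}\to\mathbb R\cup\{\infty\}$ is proper, closed and convex. The function $h:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable. Each $A_{ii}$ is symmetric, and $A+A^\top\succeq0$. The set $\mathcal S$ of Nash equilibria is nonempty.

Then $\mathcal S=\operatorname{zer}(T)$, where $T=A+\nabla h+\partial g$ is maximally monotone.

### B. The communication network

**Assumption 2 (Network).** The weight matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, its diagonal is positive, and its graph is connected.

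This is the assumption in [1]. It implies that $P=[p_{ij}]=\frac12(I+W)$ is positive definite, with $p_{ii}>\frac12$.

### C. The PPP algorithm

Agent $i$ stores $\boldsymbol x_i=\operatorname{col}((\boldsymbol x_{i,j})_{j\in\mathcal I})\in\mathbb R^n$. Here $\boldsymbol x_{i,i}=x_i$ is its strategy, and $\boldsymbol x_{i,-i}$ collects its estimates of the others. Fix any symmetric matrices $H_i\succ0$.

**Algorithm 1.** For all $k\ge0$ and $i\in\mathcal I$,
$$
\begin{aligned}
\tilde{\boldsymbol x}_i^k&=\textstyle\sum_jp_{ij}\boldsymbol x_j^k,\qquad \boldsymbol x_{i,-i}^{k+1}=\tilde{\boldsymbol x}_{i,-i}^k,\\
x_i^{k+1}&=\operatorname*{argmin}_y\ f_i(y,\tilde{\boldsymbol x}_{i,-i}^k)+\tfrac12\|y-\tilde{\boldsymbol x}_{i,i}^k\|_{H_i}^2 .
\end{aligned}
$$

The algorithm of [1] *with stepsize $\alpha$* is the case $H_i=\frac2\alpha I$.

Let $\mathcal R_i$ extract the $i$-th block of a vector in $\mathbb R^n$. Define $\mathcal R=\operatorname{diag}((\mathcal R_i)_i)$, $H=\operatorname{diag}((H_i)_i)$, $\boldsymbol P=P\otimes I_n$, $\boldsymbol A=I_N\otimes A$ and $\boldsymbol x=\operatorname{col}((\boldsymbol x_i)_i)$, so that $x=\mathcal R\boldsymbol x$. The local problems are strongly convex. Hence Algorithm 1 is equivalent to the following conditions, for $k\ge1$:
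$$
\boldsymbol x^k=\boldsymbol P\boldsymbol x^{k-1}+\mathcal R^\top d^k,\tag{2}
$$
$$
0=H_id_i^k+\mathcal R_i\big(A\boldsymbol x_i^k+\nabla h(\boldsymbol x_i^k)\big)+s_i^k,\qquad s_i^k\in\partial g_i(x_i^k).\tag{3}
$$
The target set is $\boldsymbol{\mathcal S}=\{\mathbf 1\otimes x\mid x\in\mathcal S\}$. We measure progress by the residual
$$
\rho_k=\|\boldsymbol x^k-\mathbf 1\otimes x^k\|+\operatorname{dist}(0,T(x^k)).
$$

## IV. Convergence for every stepsize

Our main result places no condition on the stepsizes, the spectral gap or the initialization.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $h=0$, and let $A$ be $\frac\pi4$-sectorial. For all $H_i\succ0$ and all $\boldsymbol x^0\in\mathbb R^{Nn}$, Algorithm 1 has the following properties.

(i) There is a constant $C$, depending only on $A$, $H$ and $W$, such that
$$\sum_{k\ge1}\rho_k^4\le C\operatorname{dist}(\boldsymbol x^0,\boldsymbol{\mathcal S})^4 .$$
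In particular, $\rho_k\to0$ and all cluster points of $(\boldsymbol x^k)$ lie in $\boldsymbol{\mathcal S}$.

(ii) If $\mathcal S$ is bounded, then $\operatorname{dist}(\boldsymbol x^k,\boldsymbol{\mathcal S})\to0$. In particular, if $\mathcal S=\{x^\star\}$, then $\boldsymbol x^k\to\mathbf 1\otimes x^\star$.

(iii) If $T$ is strongly monotone, or if all $g_i$ are piecewise linear-quadratic, then $\boldsymbol x^k$ converges linearly to a point of $\boldsymbol{\mathcal S}$.

The second case in (iii) covers polyhedral constraints and $\ell_1$ penalties, and allows for unbounded sets of equilibria.

**Example 1.** Cournot games with decreasing affine prices and convex production costs have a symmetric $A\succeq0$. So do the non-Lipschitz game in [1, Ex. 2] and the sensor game simulated in [2, §VI]. For the last two, Theorem 1 gives linear convergence for every $\alpha>0$, which explains the experiments in [2].

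**Example 2.** Let $N=4$, $n_i=1$, $g=h=0$ and $(Ax)_i=x_i-x_{i+1}$, with indices modulo 4. The matrix $A$ is normal, with eigenvalues $0,2,1\pm\mathrm i$, so it is $\frac\pi4$-sectorial. By Theorem 1(iii), the algorithm converges linearly for all $\alpha$ and $W$.

In contrast, the restricted monotonicity condition C4 of [1] requires
$$
\alpha\langle\mathcal R\boldsymbol x,\mathcal R\boldsymbol A\boldsymbol x\rangle+\langle\boldsymbol x,((I-W)\otimes I)\boldsymbol x\rangle\ge0\quad\text{for all }\boldsymbol x .
$$
Set all entries of $\boldsymbol x$ equal to $t$, except $\boldsymbol x_{1,2}=t+1$. The left side equals $-\alpha t+1-w_{11}$, which is negative for large $t$. Thus C4 fails for every $\alpha>0$ and every $W$.

The choice $H_i=\tau_i^{-1}I-A_{ii}$ turns Algorithm 1 into gradient play, which gives the following.

**Corollary 1.** Theorem 1 also holds for the update
$$x_i^{k+1}=\operatorname{prox}_{\tau_ig_i}\big(\tilde{\boldsymbol x}_{i,i}^k-\tau_i\mathcal R_iA\tilde{\boldsymbol x}_i^k\big),$$
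for any $\tau_i>0$ with $\tau_i\|A_{ii}\|<1$.

This bound involves neither the network nor the blocks $A_{ij}$ with $j\neq i$.

**Remark 1.** The proof does not use monotonicity of an augmented operator. We apply the half-order time difference $D(z)=(1-z)^{1/2}$ to (3), where $z$ is the unit delay, and pair the result with $d$. Each mode of an undirected network has a phase lag between $0$ and $\pi/2$. The filter $D$ centers this range, which leaves $\pi/4$ for the game. Adding phases in this way is the small phase principle; see [9].

The nonsmooth terms need a separate argument. We show that $D$ and the return-time distribution of the random walk $P$ together form a Zames–Falb multiplier [10], [11]. The sign computation behind this is a discrete, finite-horizon version of an observation of Vigon on Wiener–Hopf factors with decreasing densities [12].

## V. The critical angle

### A. Larger angles and directed networks

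If $g=h=0$, then Algorithm 1 is a linear iteration. We say that it *diverges* if it has an eigenvalue of modulus larger than one. In that case, almost all trajectories are unbounded.

**Theorem 2.** Consider games with scalar strategies and $g=h=0$.

(i) Let $\theta\in(\frac\pi4,\frac\pi2)$, and let $W$ be the undirected ring with $w_{i,i}=w_{i,i\pm1}=\frac13$. There are $\mu,c>0$, depending only on $\theta$, with the following property. For every large $N$ divisible by 4, there is a $\theta$-sectorial $A$, with $A+A^\top\succeq2\mu I$ and $\|A\|\le2$, such that Algorithm 1 diverges for all $\alpha\ge c/N$.

(ii) Let $\theta\in(0,\frac\pi2)$, and let $W$ be the directed ring with $w_{i,i}=w_{i,i-1}=\frac12$. For some $N$, there is a $\theta$-sectorial $A$, with $A+A^\top\succ0$, such that Algorithm 1 diverges for all large $\alpha$.

The transition at $\pi/4$ is thus abrupt. Up to this angle, every stepsize works on every undirected network. Beyond it, no stepsize works for all games on all rings, even with fixed monotonicity and Lipschitz constants.

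### B. Nonlinear coupling

At angle zero the game has a convex potential. An elementary combination of Jensen's inequality and block descent then covers both nonlinear coupling and directed networks.

**Proposition 1.** Let Assumption 1 hold, with $A=A^\top$ and $\mathcal S$ bounded. Let $W$ be doubly stochastic and irreducible, with positive diagonal. If $g(\boldsymbol x_i^0)<\infty$ for all $i$, then $\operatorname{dist}(\boldsymbol x^k,\boldsymbol{\mathcal S})\to0$ for all $H_i\succ0$.

One might expect Theorem 1 and Proposition 1 to have a common generalization, at least for small angles. This is false on every network.

**Theorem 3.** Fix any $W$ satisfying Assumption 2, any $\alpha>0$ and any $\theta\in(0,\frac\pi4]$. There is a game (1) such that:

- $g=0$, the matrix $A$ is $\theta$-sectorial, and $A+A^\top=2I$;
- $h$ is convex and $C^\infty$, with Lipschitz gradient;
- Algorithm 1 with stepsize $\alpha$ has a locally exponentially stable periodic orbit disjoint from $\boldsymbol{\mathcal S}$.

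The mapping of this game is strongly monotone, Lipschitz, and $m$-cyclically monotone for all $m\le\pi/\theta$. Its Jacobian is $\theta$-sectorial at every point. So Theorem 1 applies to each of its linearizations, and yet the algorithm fails on an open set of initial conditions.

| Coupling | Undirected networks | Directed doubly stochastic networks |
|---|:-:|:-:|
| Bilinear ($h=0$) | $\pi/4$ | $0$ |
| Nonlinear ($h$ convex) | $0$ | $0$ |

*Table I. The largest angle of $A$ that guarantees convergence for all stepsizes and networks (unique NE, feasible initial estimates).*

## VI. Conclusion and outlook

On undirected networks, the PPP algorithm needs no tuning when the coupling is bilinear and 4-cyclically monotone. The angle cannot be enlarged, and neither bilinearity nor the symmetry of the network can be dropped.

These thresholds concern classes of games; a particular game or network may tolerate a larger angle. We have not determined the critical angle of a given network. We also leave open whether the iterates in Theorem 1 converge to a single point when there are multiple equilibria and (iii) does not apply.

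## Appendix

### 1) Auxiliary results

A power series $\phi(z)=\sum_{t\ge0}\phi_tz^t$ acts on sequences $v=(v^k)_{k\ge0}$ by $(\phi v)^k=\sum_{t=0}^k\phi_tv^{k-t}$. We write $\langle u,v\rangle_K=\sum_{k=0}^K\langle u^k,v^k\rangle$.

Call $\phi$ *admissible* if $\phi(z)=1-\sum_{t\ge1}r_tz^t$ with $r_1\ge r_2\ge\dots\ge0$ and $\sum_tr_t\le1$. The series
$$
D(z)=(1-z)^{1/2}=1-\sum_{t\ge1}c_tz^t,\qquad c_t=\frac{1}{(2t-1)4^t}\binom{2t}{t},
$$
is admissible, with $\sum_tc_t=1$ and $c_t\ge\frac14t^{-3/2}$.

**Lemma 1.** Under Assumption 2, $\Psi_i(z)=1/[(I-zP)^{-1}]_{ii}$ is admissible, and its coefficients decay geometrically.

*Proof.* Let $Q$ be $P$ without row and column $i$, and let $q$ be column $i$ of $P$ without entry $i$. The Schur complement formula gives
$$\Psi_i(z)=1-p_{ii}z-z^2q^\top(I-zQ)^{-1}q .$$
Thus $r_1=p_{ii}$ and $r_t=q^\top Q^{t-2}q$ for $t\ge2$. These are the probabilities of first return to $i$ for the chain $P$, so they are nonnegative and their sum is at most one.

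Since $P$ is positive definite and irreducible, $0\prec Q\prec I$. Hence $(r_t)_{t\ge2}$ is nonincreasing and decays geometrically. Finally, $r_2\le1-p_{ii}<p_{ii}=r_1$. ∎

**Lemma 2.** Let $\Psi$ be admissible, and let $\gamma$ be proper, closed and convex, with $0\in\partial\gamma(0)$. If $s^k\in\partial\gamma(\xi^k)$ for all $k\ge0$, then $\langle\Psi\xi,Ds\rangle_K\ge0$ for all $K$.

*Proof.* Write $\Psi=1-\sum_tr_tz^t$. View $\Psi$ and $D$ as lower triangular Toeplitz matrices indexed by $0,\dots,K$, and let $M=D^\top\Psi$. Then $\langle\Psi\xi,Ds\rangle_K=\sum_{k,l}M_{kl}\langle s^k,\xi^l\rangle$.

For $k>l$,
$$
M_{kl}=-r_{k-l}+\sum_{t=1}^{K-k}c_t\,r_{k-l+t}\le0,
$$
because $r$ is nonincreasing and $\sum_tc_t\le1$. The vector $\tau=\Psi\mathbf 1$ is nonnegative and nonincreasing, so
$$(M\mathbf 1)_k=\tau_k-\sum_{t=1}^{K-k}c_t\tau_{k+t}\ge0 .$$
Exchanging the roles of $D$ and $\Psi$ gives $M_{kl}\le0$ for $k<l$, and $M^\top\mathbf 1\ge0$.

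We conclude with the classical inequality for such matrices [11]. Normalize $\gamma(0)=0$, so that $\gamma$ and its conjugate $\gamma^*$ are nonnegative. We have $\langle s^k,\xi^l\rangle\le\gamma^*(s^k)+\gamma(\xi^l)$, with equality if $k=l$. Therefore
$$
\sum_{k,l}M_{kl}\langle s^k,\xi^l\rangle\ge\sum_k(M\mathbf 1)_k\gamma^*(s^k)+\sum_l(M^\top\mathbf 1)_l\gamma(\xi^l)\ge0.\qquad∎
$$

**Lemma 3.** Let Assumption 2 hold, and let $A$ be $\frac\pi4$-sectorial. For a sequence $\boldsymbol v$ in $\mathbb R^{Nn}$, let $\boldsymbol y^k=\sum_{t=0}^k\boldsymbol P^{k-t}\boldsymbol v^t$. Then $\langle\boldsymbol v,\boldsymbol AD\boldsymbol y\rangle_K\ge0$ for all $K$.

*Proof.* An orthogonal diagonalization of $P$ leaves $\boldsymbol A=I\otimes A$ unchanged. It therefore suffices to prove $\langle v,A\psi v\rangle_K\ge0$ for sequences $v$ in $\mathbb R^n$, where
$$\psi(z)=\frac{(1-z)^{1/2}}{1-\lambda z},\qquad\lambda\in[0,1].$$

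Let $|z|<1$ and $\varphi=\arg(1-z)\in(-\frac\pi2,\frac\pi2)$. The argument of $1-\lambda z=(1-\lambda)+\lambda(1-z)$ lies between $0$ and $\varphi$. Hence $|\arg\psi(z)|\le|\varphi|/2\le\pi/4$.

By causality, we may assume $v^k=0$ for $k>K$. Let $\hat v(z)=\sum_kv^kz^k$. For $0<\varrho<1$, Parseval's identity on the circle $z=\varrho e^{\mathrm i\omega}$ gives
$$
\sum_{k=0}^K\varrho^{2k}\langle v^k,A(\psi v)^k\rangle=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big[\psi(z)\,\hat v(z)^*A\hat v(z)\big]\,d\omega .
$$
Both $\psi$ and $\hat v^*A\hat v$ take values in $\Sigma_{\pi/4}$, so the integrand is nonnegative. Let $\varrho\to1$. ∎

**Lemma 4.** There is an absolute constant $\kappa>0$ such that $\langle v,Dv\rangle_K\ge\kappa\big(\sum_{k=0}^K\|v^k\|^4\big)^{1/2}$ for all $v$ and $K$.

*Proof.* Set $v^k=0$ for $k\notin\{0,\dots,K\}$. Since $\sum_tc_t=1$,
$$
\langle v,Dv\rangle_K=\tfrac12\sum_{t\ge1}c_t\sum_{k\in\mathbb Z}\|v^k-v^{k-t}\|^2 .
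$$
We use the fractional Sobolev inequality [13, Th. 6.5], in dimension one with $p=2$ and $s=\frac14$. For every measurable, compactly supported $u:\mathbb R\to\mathbb R$,
$$
\|u\|_{L^4}^2\le C\iint\frac{|u(a)-u(b)|^2}{|a-b|^{3/2}}\,da\,db .
$$
Apply it to $u(a)=\|v^{\lfloor a\rfloor}\|$. For every $t\ge1$, the integral of $|a-b|^{-3/2}$ over $[k,k+1)\times[k-t,k-t+1)$ is at most $C't^{-3/2}\le4C'c_t$, for an absolute constant $C'$. The claim follows. ∎

### 2) Proof of Theorem 1

**(i)** In this part, $C$ denotes constants that depend only on $A$, $H$ and $W$.

Let $\mathbf 1\otimes x^\star$ be the point of $\boldsymbol{\mathcal S}$ closest to $\boldsymbol x^0$. Translate the variables by $x^\star$, and absorb the resulting linear terms in $g$. We may then assume $x^\star=0$ and $0\in\partial g(0)$. Let $\delta=\|\boldsymbol x^0\|$, and let $\lambda\in(0,1)$ be the second largest eigenvalue of $P$.

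*Step 1: the initial condition.* Define $d^0=\sum_i\boldsymbol x_i^0$, so that the $N$ blocks of $\boldsymbol x^0-\mathcal R^\top d^0$ sum to zero. By (2), $\boldsymbol x^k=\boldsymbol y^k+\boldsymbol e^k$, where
$$
\boldsymbol y^k=\sum_{t=0}^k\boldsymbol P^{k-t}\mathcal R^\top d^t,\qquad \boldsymbol e^k=\boldsymbol P^k(\boldsymbol x^0-\mathcal R^\top d^0),\qquad\|\boldsymbol e^k\|\le C\lambda^k\delta .
$$
Set $\xi^0=s^0=0$, and $\xi^k=x^k$ for $k\ge1$. Then $s^k\in\partial g(\xi^k)$ for all $k\ge0$. Define sequences $a$ and $b$ by
$$
\mathcal R\boldsymbol y=\xi+a,\qquad Hd+\mathcal R\boldsymbol A\boldsymbol y+s=b.\tag{4}
$$
For $k\ge1$ we have $a^k=-\mathcal R\boldsymbol e^k$ and, by (3), $b^k=-\mathcal R\boldsymbol A\boldsymbol e^k$. The terms $a^0$ and $b^0$ are linear in $d^0$. Hence $\|a^k\|+\|b^k\|\le C\lambda^k\delta$ for all $k\ge0$.

The $i$-th block of $\mathcal R\boldsymbol y^k$ is $\sum_{t=0}^k[P^{k-t}]_{ii}d_i^t$. Inverting this convolution gives
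$$
d_i=\Psi_i(\xi_i+a_i).\tag{5}
$$

*Step 2: the main estimate.* Apply $D$ to the second equation in (4), pair it with $d$, and use (5) in the term that contains $s$:
$$
\begin{aligned}
&\langle d,HDd\rangle_K+\langle\mathcal R^\top d,\boldsymbol AD\boldsymbol y\rangle_K+\sum_i\langle\Psi_i\xi_i,Ds_i\rangle_K\\
&\qquad=\langle d,Db\rangle_K-\sum_i\langle\Psi_ia_i,Ds_i\rangle_K .
\end{aligned}\tag{6}
$$
Let $m_K=(\sum_{k=0}^K\|d^k\|^4)^{1/4}$. By Lemma 4, applied to $H^{1/2}d$, the first term on the left is at least $\kappa\lambda_{\min}(H)m_K^2$. The second is nonnegative by Lemma 3. The third is nonnegative by Lemmas 1 and 2.

We now bound the right side. The absolute values of the coefficients of $D$ sum to 2, so $|\langle d,Db\rangle_K|\le C\delta m_K$. For $k\le K$ we have $\|\boldsymbol y^k\|\le(k+1)m_K$, and so (4) gives
$$\|(Ds)^k\|\le2\max_{t\le k}\|s^t\|\le C(k+1)(m_K+\delta).$$
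Both $a_i$ and the coefficients of $\Psi_i$ decay geometrically, so $\sum_k(k+1)\|(\Psi_ia_i)^k\|\le C\delta$.

Altogether, (6) yields $m_K^2\le C\delta(m_K+\delta)$. Therefore
$$
m_K\le C\delta\quad\text{for all }K.\tag{7}
$$

*Step 3: the residual.* Let $\boldsymbol x_\perp^k$ be the component of $\boldsymbol x^k$ orthogonal to the consensus subspace $\{\mathbf 1\otimes x\mid x\in\mathbb R^n\}$. By (2),
$$\|\boldsymbol x_\perp^k\|\le\lambda^k\delta+\sum_{t=1}^k\lambda^{k-t}\|d^t\| .$$
By (7) and Young's convolution inequality, this sequence has $\ell^4$ norm at most $C\delta$.

The linear map $\boldsymbol x\mapsto\boldsymbol x-\mathbf 1\otimes\mathcal R\boldsymbol x$ vanishes at consensus, so $\|\boldsymbol x^k-\mathbf 1\otimes x^k\|\le C\|\boldsymbol x_\perp^k\|$. Finally, (3) gives
$$
-Hd^k-\mathcal R\boldsymbol A(\boldsymbol x^k-\mathbf 1\otimes x^k)=Ax^k+s^k\in T(x^k).
$$
This proves the bound in (i). The claim on cluster points follows because the graph of $T$ is closed.

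**(ii)** By (i), it suffices to show that $(x^k)$ is bounded. Choose $u^k\in T(x^k)$ with $u^k\to0$. Suppose that, along a subsequence, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to e$.

For any $y$ and $w\in T(y)$, divide $\langle w-u^k,y-x^k\rangle\ge0$ by $\|x^k\|$ and pass to the limit. This gives $\langle w,e\rangle\le0$. Hence $\langle w,y-x^\star-te\rangle\ge0$ for all $x^\star\in\mathcal S$ and $t\ge0$. By maximality of $T$, $x^\star+te\in\mathcal S$ for all $t\ge0$, a contradiction.

**(iii)** In both cases there are $\varepsilon,L>0$ such that
$$\operatorname{dist}(x,\mathcal S)\le L\operatorname{dist}(0,T(x))\quad\text{whenever}\quad\operatorname{dist}(0,T(x))\le\varepsilon .$$
This is immediate under strong monotonicity. In the piecewise linear-quadratic case, the graph of $T^{-1}$ is a finite union of polyhedra. Such mappings are locally upper Lipschitz at every point [14], and this property at $0$ is the stated bound.

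Let $\delta_k=\operatorname{dist}(\boldsymbol x^k,\boldsymbol{\mathcal S})$. Since $\rho_k\to0$, we have $\delta_k\le(1+\sqrt NL)\rho_k$ for all large $k$. Apply (i) to the trajectory restarted at such a time $k$. The finite tails $U_k=\sum_{t\ge k}\delta_t^4$ then satisfy
$$U_{k+1}\le C'\delta_k^4=C'(U_k-U_{k+1}),$$
with $C'$ independent of $k$. So $U_k$, and hence $\delta_k$, decays geometrically.

Restarting (2) and (7) at time $k$ also gives $\|\boldsymbol x^{k+1}-\boldsymbol x^k\|\le C\delta_k$. Thus $\boldsymbol x^k$ converges linearly, and its limit lies in the closed set $\boldsymbol{\mathcal S}$. ∎

### 3) Proof of Theorem 2

We treat both rings together. Let $N\ge8$ be divisible by 4, and let $u_m=(e^{2\pi\mathrm imj/N})_{j\in\mathcal I}$ for $m\in\mathbb Z_N$. Then $Pu_{-m}=\lambda_mu_{-m}$, where
$$
\lambda_m=1-\tfrac23\sin^2\tfrac{\pi m}N\ \text{ in case (i)},\qquad\lambda_m=\tfrac14\big(3+e^{2\pi\mathrm im/N}\big)\ \text{ in case (ii)}.
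$$

*The game.* Let $\eta=-\frac12\cos2\theta$ in case (i) and $\eta=1$ in case (ii). Set
$$a_{\pm N/4}=\eta e^{\mp\mathrm i\theta},\qquad a_{\pm(N/4+1)}=e^{\pm\mathrm i\theta},$$
and $a_m=0$ otherwise. For $\mu\in(0,1]$, define $A$ by $Au_m=(\mu+a_m)u_m$. This matrix is real and circulant, hence normal. Its eigenvalues show that it is $\theta$-sectorial, with $A+A^\top\succeq2\mu I$ and $\|A\|\le2$.

*An eigenvalue equation.* Let $0<|z|<1$, $G=(I-zP)^{-1}$, $d=u_{N/4}$ and $\boldsymbol x_{l,j}=G_{lj}d_j$. The complex sequences $z^{-k}\boldsymbol x$ and $z^{-k}d$ satisfy (2). They satisfy (3) if
$$\tfrac2\alpha d_l+\sum_jA_{lj}G_{lj}d_j=0\quad\text{for all }l.$$
Since $G_{lj}=\frac1N\sum_me^{2\pi\mathrm im(j-l)/N}/(1-z\lambda_m)$, this condition reduces to
$$
\frac2\alpha+\frac1N\sum_m\frac{\mu+a_{m+N/4}}{1-z\lambda_m}=0 .
$$
Any solution with $0<|z|<1$ therefore gives an unstable eigenvalue $1/z$.

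Let $\varepsilon=|1-\lambda_1|$, $\nu_m=(1-\lambda_m)/\varepsilon$ and $z=1-\varepsilon\sigma$. The equation becomes
$$
\chi_N(\sigma)+\mu\sum_m\frac1{\nu_m+\lambda_m\sigma}+\frac{2N\varepsilon}\alpha=0,\qquad\chi_N(\sigma)=\sum_m\frac{a_{m+N/4}}{\nu_m+\lambda_m\sigma}.\tag{8}
$$

*The limit.* Only $m=0,1,-\frac N2,-\frac N2-1$ contribute to $\chi_N$. As $N\to\infty$, we have $|\nu_m|\to\infty$ for the last two indices. Also $\lambda_1\to1$ and $\nu_1\to\nu$, where $\nu=1$ in case (i) and $\nu=-\mathrm i$ in case (ii). Thus, locally uniformly on $\{\operatorname{Re}\sigma>0\}$,
$$
\chi_N(\sigma)\to\chi(\sigma)=\frac{\eta e^{-\mathrm i\theta}}\sigma+\frac{e^{\mathrm i\theta}}{\nu+\sigma}.
$$
The only zero of $\chi$ is $\sigma_0=-\eta\nu/(\eta+e^{2\mathrm i\theta})$. In case (i), $\operatorname{Re}\sigma_0>0$ because $\eta+\cos2\theta<0$. In case (ii), $\sigma_0=\frac12(\tan\theta+\mathrm i)$ also has positive real part.

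Fix a closed disc $B\subset\{\operatorname{Re}\sigma>0\}$ centered at $\sigma_0$, and let $4\beta=\min_{\partial B}|\chi|>0$. For large $N$, we have $|\chi_N-\chi|\le\beta$ and $0<|1-\varepsilon\sigma|<1$ on $B$. In particular, (8) has no poles in $B$. By Rouché's theorem, (8) has a root in $B$ whenever its second and third terms are each bounded by $\beta$ on $B$.

In case (ii), fix such an $N$, and then take $\mu$ small and $\alpha$ large.

In case (i), $\lambda_m>0$ and $\nu_m\ge4m^2/\pi^2$ for $|m|\le N/2$. Hence, on $B$,
$$\sum_m|\nu_m+\lambda_m\sigma|^{-1}\le|\sigma|^{-1}+\pi^4/12,$$
so $\mu$ can be chosen independently of $N$. Moreover, $2N\varepsilon\le4\pi^2/(3N)$, so $c=4\pi^2/(3\beta)$ suffices. ∎

### 4) Proof of Proposition 1

The convex function $U(x)=g(x)+h(x)+\frac12x^\top Ax$ is an exact potential of the game. Its set of minimizers is $\mathcal S$, so its sublevel sets are bounded. The local update and Jensen's inequality give
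$$
U(\boldsymbol x_i^{k+1})+\tfrac12\|d_i^{k+1}\|_{H_i}^2\le U(\tilde{\boldsymbol x}_i^k)\le\sum_jp_{ij}U(\boldsymbol x_j^k).
$$
Summing over $i$ shows that $\sum_iU(\boldsymbol x_i^k)$ decreases by at least $\frac12\|d^{k+1}\|_H^2$ at each step. Hence $(\boldsymbol x^k)$ is bounded and $d^k\to0$.

Since $\|P-\frac1N\mathbf 1\mathbf 1^\top\|<1$, equation (2) implies that every cluster point is at consensus. Passing to the limit in (3) shows that every cluster point lies in $\boldsymbol{\mathcal S}$. ∎

### 5) Proof of Theorem 3

We first prescribe a periodic orbit, and then obtain $h$ by convex interpolation. Cycles of optimization methods are constructed by interpolation in [15].

Let $L\ge2$ be a period and $\varepsilon>0$ an amplitude, both to be chosen. Put $\omega=2\pi/L$ and $\tau=\tan\theta$. Each strategy is a pair $x_l=(u_l,v_l)\in\mathbb C\times\mathbb R^L$, where $\mathbb C$ is identified with $\mathbb R^2$. Define
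$$
(Ax)_l=\Big(u_l-\frac{\mathrm i\tau}{N-1}\sum_{j\ne l}u_j,\ \ v_l\Big).
$$
As a real matrix, $A-I$ is skew-symmetric, has zero diagonal blocks, and has norm $\tau$. So $A$ has the required properties.

*Step 1: the orbit.* For arrays $Y$ on $\mathcal I\times\mathbb Z_L$, define
$$(\mathcal LY)(m,t)=Y(m,t)-\sum_jp_{mj}Y(j,t-1).$$
If $\mathcal LY=0$, then $Y(\cdot,t)=P^LY(\cdot,t)$ for all $t$, and it follows that $Y$ is constant. The entries of $\mathcal LY$ always sum to zero. Hence $\mathcal L$ is a bijection on zero-sum arrays.

Let $(e_t)_{t\in\mathbb Z_L}$ be the standard basis of $\mathbb R^L$. For every agent $m$, set
$$d_m^t=\big(e^{\mathrm i\omega t},\ \varepsilon(e_t-\tfrac1L\mathbf 1)\big).$$
Let $(\boldsymbol x_m^t)$ be the zero-sum array with $(\mathcal L\boldsymbol x)(m,t)=\mathcal R_m^\top d_m^t$. This periodic sequence satisfies (2). It satisfies (3) if and only if, for all $l$ and $k$,
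$$
\mathcal R_l\nabla h(\boldsymbol x_l^k)=\sigma_l^k,\qquad\text{where }\ \sigma_l^k=-\tfrac2\alpha d_l^k-\mathcal R_lA\boldsymbol x_l^k.\tag{9}
$$

*Step 2: a sign condition.* The complex component of $\boldsymbol x_{l,j}^k$ is $G_{lj}e^{\mathrm i\omega k}$, where
$$G=(I-e^{-\mathrm i\omega}P)^{-1}=\frac{\mathbf 1\mathbf 1^\top}{\mathrm iN\omega}+O(1)\qquad(\omega\to0).$$
So the complex component of $\sigma_l^k$ is $\kappa_le^{\mathrm i\omega k}$, with $\kappa_l=(\tau+\mathrm i)/(N\omega)+O(1)$. For $L$ large enough, and for all $l$ and all $q\ge0$,
$$
\sum_{r=0}^qp_{ll}^r\operatorname{Re}(\kappa_le^{\mathrm i\omega r})\ge\operatorname{Re}\kappa_l-|\kappa_l|\,\omega\sum_{r\ge0}rp_{ll}^r>0 .
$$
Indeed, $\operatorname{Re}\kappa_l\to\infty$ while $|\kappa_l|\omega$ stays bounded.

Fix such an $L$. We have $\langle\sigma_l^k,d_l^{k-r}\rangle=\operatorname{Re}(\kappa_le^{\mathrm i\omega r})+O(\varepsilon^2)$. We can therefore fix $\varepsilon>0$ such that
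$$
\sum_{r=0}^qp_{ll}^r\langle\sigma_l^k,d_l^{k-r}\rangle>0\qquad\text{for all }l,\ k\text{ and }0\le q<L.\tag{10}
$$

*Step 3: supporting hyperplanes.* We claim that for each $(l,k)$ there is $\xi_l^k\in\mathbb R^n$ with
$$
\mathcal R_l\xi_l^k=\sigma_l^k,\qquad\langle\xi_l^k,\boldsymbol x_m^t-\boldsymbol x_l^k\rangle<0\quad\text{for all }(m,t)\ne(l,k).\tag{11}
$$

Fix $(l,k)$. Write $p=p_{ll}$ and $b(t)=\langle\sigma_l^k,d_l^t\rangle$, so that $\sum_tb(t)=0$. Let $B_q$ be the sum in (10), and choose $0<\nu<\min_qB_q/L$. Define $\gamma$ on $\mathbb Z_L$ by
$$
\gamma(k)=0,\qquad\gamma(k-q)=p^{-q}(B_{q-1}-q\nu)>0\quad(1\le q<L).
$$
Let $\Delta(t)=\gamma(t)-p\gamma(t-1)+b(t)$. Direct substitution gives
$$
\Delta(k-q)=\begin{cases}p^{-q}\nu,&0\le q\le L-2,\\ p^{-q}(B_q-q\nu),&q=L-1.\end{cases}
$$
Thus $\Delta>0$. Define an array $\Gamma$ by
$$\Gamma(l,t)=\gamma(t),\qquad\Gamma(m,t)=\frac{\Delta(t+1)}{1-p}\quad(m\ne l).$$
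It vanishes at $(l,k)$, is positive elsewhere, and satisfies $(\mathcal L\Gamma)(l,t)=-b(t)$.

Moreover, $\sum_t\Gamma(m,t)=\sum_t\gamma(t)$ for every $m$. Hence each vector $\beta_m=(\mathcal L\Gamma)(m,\cdot)\in\mathbb R^L$ has zero sum. Define $\xi_l^k$ by
$$\mathcal R_l\xi_l^k=\sigma_l^k,\qquad\mathcal R_m\xi_l^k=(0,-\beta_m/\varepsilon)\quad(m\ne l).$$
The array $Y(m,t)=\langle\xi_l^k,\boldsymbol x_m^t\rangle$ then satisfies, for all $(m,t)$,
$$(\mathcal LY)(m,t)=\langle\mathcal R_m\xi_l^k,d_m^t\rangle=-(\mathcal L\Gamma)(m,t).$$
So $Y+\Gamma$ is constant, that is, $Y(m,t)-Y(l,k)=-\Gamma(m,t)$. This proves (11).

*Step 4: the common cost.* Let
$$h_0(x)=\max_{l,k}\ \langle\xi_l^k,x-\boldsymbol x_l^k\rangle .$$
This function is convex and Lipschitz. By (11), it is affine near each $\boldsymbol x_l^k$, with gradient $\xi_l^k$.

Let $h$ be the convolution of $h_0$ with a smooth probability density supported in a sufficiently small ball around the origin. Then $h$ is convex and $C^\infty$, its Hessian is bounded, and $\nabla h=\xi_l^k$ near $\boldsymbol x_l^k$. Thus (9) holds, and $(\boldsymbol x^k)$ is a periodic trajectory of Algorithm 1. By (11), the points $\boldsymbol x_l^k$ are pairwise distinct. The orbit is therefore never at consensus, and is disjoint from $\boldsymbol{\mathcal S}$.

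*Step 5: stability.* Let $M$ be the iteration matrix of Algorithm 1 for the game with the same $A$ and $g=h=0$. By Theorem 1(iii), $M^k\to0$, so the spectral radius of $M$ is less than one.

The gradient $\nabla h$ is constant near each $\boldsymbol x_l^k$. Hence, for small $\boldsymbol e$, the point $\boldsymbol x^k+M\boldsymbol e$ solves (2)–(3) with predecessor $\boldsymbol x^{k-1}+\boldsymbol e$. That solution is unique. Small deviations from the orbit thus evolve exactly according to $M$, and decay exponentially. ∎
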